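# From Random Walks to Minimum Cuts: The Optimal High-Accuracy Jump Complexity of Averaging-Based $\mathbb X$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far $\mathbb X$-Learning can be improved by route design, elastic training, memory, cached traces and colliding walkers. We allow every scheme built from local gradient steps of size at most $2/\beta$ and convex averages of models. The losses are $\beta$-smooth, with bounded gradient dissimilarity and initial gap $\Delta$.

On every connected $n$-node network, and for small enough $\varepsilon$, the worst-case number of jumps needed to reach gradient norm $\varepsilon$ is $\Theta(\Phi\beta\Delta/\varepsilon^2)$, up to an additive $O(n)$. Here $\Phi$ is the value of a convex program over pairwise minimum cuts. The lower bound holds even if the scheme knows all the losses, and one walker storing one model per node attains it. For equal dataset sizes $\Phi=\Theta(n)$, so no such scheme achieves the $\sqrt n$ dependence of optimal variance-reduced methods. We also treat strongly convex losses and moderate accuracies.

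## 1 Introduction

Many distributed machine learning (ML) methods use only two arithmetic operations: a gradient step on local data, and a weighted average of models. They differ in where and when these operations take place. This paper asks how much can be gained by arranging them in the best possible way.

### 1.1 Distributed ML: Federated Averaging & $\mathbb X$-Learning

Federated averaging (FedAvg) [2] fixes the arrangement in advance. $\mathbb X$-Learning ($\mathbb X$L), proposed by Salihovic, Abdisarabshali, Langberg and Hosseinalipour [1], leaves it open. Models travel over a graph as walkers, and each walker chooses its next node and its number of local steps. It may also average with a remembered model, with another walker, or with a trace left at a node.

For one walker without memory, [1] states an $O(1/\sqrt K)$ bound on the mean squared gradient norm after $K$ jumps, provided that nodes are visited in proportion to their dataset sizes. It leaves the joint optimization of the degrees of freedom open. It also asks why additional walkers bring diminishing returns, and conjectures that optimal traversal must combine data quality with topology.

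### 1.2 Notion of Optimality in $\mathbb X$L

Following [1], we measure cost in jumps. A limit for the whole framework must allow arbitrary routes, unlimited storage, and decisions informed by the global loss. The usual lower bounds, which hide information from the algorithm, do not apply under these conditions. We instead bound the set of models that can be *reached*.

### 1.3 From Random Walks to Minimum Cuts

Throughout, the losses are $\beta$-smooth, local steps are at most $2/\beta$, and averages are convex. Write $\mathfrak X$ for the gradient dissimilarity, $\Delta$ for the initial gap, and $\mathsf N=\beta\Delta/\varepsilon^2$.

**Every Network:** At high accuracy, the optimal number of jumps is $\Theta(\Phi\,\mathsf N)$, up to an additive $O(n)$ (Theorem 1). The *freshness number* $\Phi$ depends only on the graph and the dataset sizes. For strongly convex losses with large condition number $\kappa$, reaching excess loss $\delta\to0$ takes $\Theta(\Phi\kappa\log(1/\delta))$ jumps (Theorem 2).

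**Moderate Accuracy and Many Walkers:** With equal dataset sizes and $\varepsilon$ below a constant fraction of $\min\{\mathfrak X,\sqrt{\beta\Delta}\}$, every scheme needs $\Omega(\mathsf N\min\{n,\mathfrak X^2/\varepsilon^2\})$ jumps. This is tight on the complete graph, where it also gives the number of walkers at which parallel gains stop (Theorem 3). In particular, the exponent in $1/\sqrt K$ cannot be improved uniformly in $n$.

**Data Quality and Topology:** When the pattern of heterogeneity is known and local loss gaps are bounded, the cost is governed by the representative mixture of nodes with the least freshness number. Here our bounds differ by a factor $O(\log n)$, an additive $O(n)$, and a constant factor in the accuracy (Theorem 4).

## 2 Related Work, Formulation, and Degrees of Freedom

### 2.1 Related Work

**(1) Lower Bounds for Random Walk-based Learning:** Even [3] proves lower bounds in terms of the hitting time of a given Markov chain, and gives a variance-reduced method governed by the same quantity. Yeh and Chen [4] extend this framework to several tokens on complete graphs. These bounds take the walk as given, whereas ours hold for all routes. Tyurin [5] optimizes over decentralized methods under a different cost, namely running time with prescribed link bandwidths.

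**(2) Lower Bounds for Local Training and Finite Sums:** Karimireddy et al. [6] bound FedAvg with non-adaptive averaging weights. Sharp bounds for Local SGD appear in [7, 8, 9], and Cha, Lee and Yun [10] treat permutation-based SGD with arbitrary orders. Those results concern particular update rules.

Bounds for unrestricted algorithms cannot imply ours. For equal dataset sizes, SPIDER and PAGE [11, 12] use only $O(n+\sqrt n\,\mathsf N)$ gradient evaluations, and SAGA [13] uses $O((n+\kappa)\log(1/\delta))$. On a complete graph each evaluation costs at most one jump. To our knowledge, no earlier bound separates these methods from model averaging with unlimited memory and adaptive weights.

**(3) Tools Behind the Upper Bound:** Our walker runs MISO/Finito [14, 15]. We analyze it by Mairal's surrogate argument [14]; see [16] for nonconvex losses under general sampling, and [17] for long steps. The routes come from an arborescence packing theorem [18], which Post and Swamy [19] applied to minimum-latency routing. Square-root visiting frequencies are classical in broadcast scheduling [20]. Our contributions are the lower bounds and the cut program at which the upper and lower bounds meet.

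### 2.2 Overarching Formulation

Let $\mathcal G=(\mathcal U,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes. Node $u$ has a loss $\mathfrak L_u$ and a share $p_u\ge0$ of the data, with $\sum_up_u=1$. The global loss is $\mathfrak L=\sum_up_u\mathfrak L_u$.

At least two shares are positive, and $p_{\min}$ denotes the smallest positive one. A server or relay is a node with $p_u=0$. All norms are Euclidean, and the dimension is unrestricted.

**Definition 1 ($\mathbb X$L Scheme).** Initially every node holds the model $\omega^{(0)}$. A run of a scheme is a finite sequence of the following operations.

- *Local step:* a node $v$ holding $\omega$ creates $\omega-\eta\nabla\mathfrak L_v(\omega)$, for any $\eta\in[0,2/\beta]$.
- *Aggregation:* a node creates a convex combination of models that it holds.
- *Jump:* a node passes copies of any number of its models to one neighbor.

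No model need ever be discarded. The output is a convex combination of models held anywhere in the network. Only jumps are counted.

### 2.3 Degrees of Freedom (DoF) Covered

Each mechanism studied in [1] is a way of choosing these operations.

***1. Movement:*** Node importance, perception, attraction, repulsion, and the creation or removal of walkers determine the jumps.

***2. Training:*** Elastic learning and step-size schedules determine the local steps. The analysis in [1] assumes $\eta<1/(2\beta)$, which lies within our range.

***3. Merging:*** Memory, collisions, traces and validation filters determine the aggregations.

Mini-batches change nothing. In our hard instances, all data points of a node can be given the same loss. Conversely, a full local step is the average of the single-sample steps.

$\star$ **Scope of This Work:** Definition 1 excludes momentum, extrapolation, control variates and preconditioning. Our lower bounds hold for every individual run, so a scheme may be randomized and may know all the losses. Our upper bounds use routes chosen without looking at any loss value or gradient.

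## 3 The Freshness Number of a Network

Consider capacities $c\in\mathbb R_{\ge0}^{\mathcal E}$ whose support connects all nodes. Let $\lambda_c(u,v)$ be the minimum capacity of a cut separating $u$ from $v$.

**Definition 2 (Freshness Number).** For a probability vector $w$ on $\mathcal U$,

$$
\Phi(\mathcal G,w)=\inf_c\Big(\sum_{e\in\mathcal E}c_e\Big)\sum_{u\ne v}\frac{w_uw_v}{\lambda_c(u,v)},\tag{1}
$$

where the second sum is over ordered pairs. We write $\Phi=\Phi(\mathcal G,p)$.

Think of $c_e$ as the frequency with which edge $e$ is used. News from $u$ then reaches $v$ at most $\lambda_c(u,v)$ times per unit time, so $\Phi$ measures the least average age of information, counted in jumps. Since $\lambda_c$ is concave in $c$, fixing $\sum_ec_e=1$ makes (1) a convex program. Replacing $1/\lambda_c$ by effective resistance gives a weighted form of the program in [21].

**Proposition 1 (Values of $\Phi$).**

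(i) *For every probability vector $w$,*

$$
\max\Big\{\tfrac12\Big(\sum_u\sqrt{w_u(1-w_u)}\Big)^2,\ \sum_{u,v}w_uw_v\operatorname{dist}(u,v)\Big\}\le\Phi(\mathcal G,w)\le n-1.
$$

*In particular, equal shares give $(n-1)/2\le\Phi\le n-1$ on every graph.*

(ii) *Suppose that $p_1\ge\dots\ge p_n>0$ and that every node $u\ge2$ has a neighbor with a smaller index. Then $\sigma^2/4\le\Phi\le2\sigma^2$, where $\sigma=\sum_{u\ge2}\sqrt{p_u}$.*

*Proof.* See Appendix A. ∎

For example, take shares $p_u\propto u^{-2}$ on a path. If they are placed in decreasing order, then $\Phi=\Theta(\log^2n)$. If the two largest sit at opposite ends, then $\Phi=\Theta(n)$.

> **Box 1: Why Freshness Limits Averaging**
>
> Our hard losses have one progress coordinate and several drift coordinates. Training at a node moves the drift in that node's own direction. The progress coordinate passes through a series of gates, each of which admits only models with small drift. Drift is kept small by mixing the contributions of many nodes. However, averaging with an old model also restores part of its old progress. To pass a gate, a scheme therefore needs a mixture that is both representative and, on average, recent.

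## 4 Convergence Analysis

We use the smoothness and dissimilarity assumptions of [1], together with a bound on the initial gap.

**Assumption 1 (Smoothness).** Every $\nabla\mathfrak L_u$ is $\beta$-Lipschitz.

**Assumption 2 (Bounded Dissimilarity).** $\|\nabla\mathfrak L_u(\omega)-\nabla\mathfrak L(\omega)\|\le\mathfrak X$ for all $u$ and $\omega$.

**Assumption 3 (Initial Gap).** $\mathfrak L(\omega^{(0)})-\inf\mathfrak L\le\Delta$.

A run is *$\varepsilon$-successful* if its output $\widehat\omega$ satisfies $\|\nabla\mathfrak L(\widehat\omega)\|\le\varepsilon$. Recall that $\mathsf N=\beta\Delta/\varepsilon^2$. All implicit constants are universal.

### 4.1 High Accuracy on Every Network

**Theorem 1 (Jump Complexity of $\mathbb X$L).** *Fix any $\mathcal G$ and $p$.*

(a) *If $0<\varepsilon\le\mathfrak Xp_{\min}/102$, there are losses on $\mathbb R^{n+1}$ satisfying Assumptions 1–3 on which every $\varepsilon$-successful run makes at least $\Phi\,\mathsf N/4500-n$ jumps.*

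(b) *Under Assumptions 1 and 3, for every $\varepsilon>0$, one walker that stores one trained model per node achieves $\mathbb E\|\nabla\mathfrak L(\widehat\omega)\|^2\le\varepsilon^2$ with at most $2n+432\,\Phi\,\mathsf N$ jumps in expectation.*

*Proof.* See Appendix C, which builds on Appendix B. ∎

**Interpretation of the Result:** The two parts match. Run with target $\varepsilon/2$, the walker in (b) is $\varepsilon$-successful within four times its expected cost with probability at least $1/2$, by Markov's inequality.

Memory and route design thus improve the rate $1/\sqrt K$ to $\Phi\beta\Delta/K$. In the worst case at high accuracy, all the remaining DoF together save at most a constant factor in the leading term. The optimal routes can differ sharply from those analyzed in [1].

**Corollary 1 (Cost of Proportional Visiting).** *Let all shares be positive, and take the instance of Theorem 1(a). Suppose that an $\varepsilon$-successful run makes $K$ jumps, and that each node $u$ is an endpoint of at most $Cp_uK$ of them. Then*

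$$
CK\ge(n-1)\mathsf N/4500-n/p_{\min}.
$$

*Proof.* See Appendix C. ∎

**Interpretation of the Result:** As $\varepsilon\to0$, visiting nodes in proportion to their data loses a factor $\Omega(n/\Phi)$. On the ordered path of Section 3, this factor is $\Omega(n/\log^2n)$.

**Theorem 2 (Strongly Convex Losses).** *Consider $(\beta/\kappa)$-strongly convex local losses satisfying Assumptions 1–3, where $\kappa\ge8$. Let $\Delta_0=\min\{\Delta,\ \mathfrak X^2p_{\min}^2/(576\beta)\}$ and $0<\delta<\Delta_0$.*

(a) *On some such instance, every run whose output has excess loss at most $\delta$ makes at least $\frac{\Phi\kappa}{288}\ln\frac{\Delta_0}{\delta}-n$ jumps.*

(b) *On every such instance, the walker of Theorem 1(b) reaches expected excess loss at most $\delta$ with $O\big(n+(n+\Phi\kappa)\ln\frac\Delta\delta\big)$ jumps in expectation.*

*Proof.* See Appendix D. ∎

**Interpretation of the Result:** The bounds match as $\delta\to0$ whenever $\Phi\kappa\ge n$, which always holds for equal shares. In that case averaging pays $n\kappa$ per digit of accuracy, whereas SAGA on the complete graph pays $n+\kappa$.

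### 4.2 Moderate Accuracy and Multiple Walkers

As in [1], an *episode* consists of simultaneous jumps, at most one for each of $R$ walkers.

**Theorem 3 (Equal Dataset Sizes).** *Let $p_u=1/n$, $\varepsilon\le\mathfrak X/204$ and $\mathsf N\ge2000$. Put $m=\min\{n,\lceil\mathfrak X^2/\varepsilon^2\rceil\}$.*

(a) *On every graph, there are losses satisfying Assumptions 1–3 on which every $\varepsilon$-successful run makes $\Omega(m\mathsf N)$ jumps. With $R$ walkers, it takes $\Omega((1+m/R)\mathsf N)$ episodes.*

(b) *On the complete graph, under Assumptions 1–3, $R$ walkers holding three models each achieve $\mathbb E\|\nabla\mathfrak L(\widehat\omega)\|^2\le\varepsilon^2$ with $O(m\mathsf N)$ jumps in $O((1+m/R)\mathsf N)$ episodes.*

*Proof.* See Appendix E. ∎

**Interpretation of the Result:** Within this range, the best squared gradient norm after $K$ jumps on the complete graph has order

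$$
\min\Big\{\mathfrak X\sqrt{\beta\Delta/K},\ \ n\beta\Delta/K\Big\}.
$$

The rate $1/\sqrt K$ is therefore optimal until $K$ is of order $n^2\beta\Delta/\mathfrak X^2$. Extra walkers give a linear speedup up to $R\approx m$, and at most a constant factor beyond that.

**Role of the Step-Size Cap:** If steps up to $2\gamma/\beta$ are allowed, with $\gamma\ge1$, the nonconvex lower bounds apply with $\beta/\gamma$ in place of $\beta$. This loses a factor $\gamma$, and the loss is real. For equal shares, large $n$, and $\gamma$ up to a small multiple of $n^{1/3}$, MISO uses $O(n+n\mathsf N/\gamma)$ gradient evaluations [17, Corollary 6.4].

### 4.3 Combining Data Quality with Topology

Assumption 2 ignores the fact that some nodes can stand in for others. The following assumption records this information.

**Assumption 4 (Heterogeneity Profile).** Vectors $z_u$ are given, with $\sum_up_uz_u=0$ and $\|z_u\|^2\le\beta\Delta/4$. Every node satisfies $\mathfrak L_u(\omega^{(0)})-\inf\mathfrak L_u\le\Delta$. For all probability vectors $w$ and all $\omega$,

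$$
\Big\|\sum_uw_u\nabla\mathfrak L_u(\omega)-\nabla\mathfrak L(\omega)\Big\|\le\Big\|\sum_uw_uz_u\Big\|.
$$

Under label skew with bounded class gradients, the last inequality holds with $z_u$ a multiple of the difference between node $u$'s label histogram and the global one. Define

$$
\mathcal W(r)=\Big\{w\text{ a probability vector}:\Big\|\sum_uw_uz_u\Big\|\le r\Big\},\qquad\Phi_r=\inf_{w\in\mathcal W(r)}\Phi(\mathcal G,w).
$$

**Theorem 4 (Known Heterogeneity).** *Fix $\mathcal G$, $p$, a profile $(z_u)$ as in Assumption 4, and any $\varepsilon>0$.*

(a) *There are losses satisfying Assumptions 1 and 4 on which every $\varepsilon$-successful run makes at least $\dfrac{\Phi_{36\varepsilon}\,\mathsf N}{1500(2+\ln n)}-n$ jumps.*

(b) *Under Assumptions 1 and 4, one walker achieves $\mathbb E\|\nabla\mathfrak L(\widehat\omega)\|^2\le\varepsilon^2$ with $O(n+\Phi_{\varepsilon/2}\,\mathsf N)$ jumps in expectation.*

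*Proof.* See Appendix F. ∎

**Interpretation of the Result:** This gives one precise form of the conjecture in [1]. Data quality decides which mixtures of nodes are admissible, and topology decides the price of each mixture.

> **Box 2: Future Research Directions**
>
> - ***Bounded Memory:*** For unequal shares, our walker stores about $n$ models. We do not know whether a constant number suffices to attain Theorem 1(b).
> - ***Changing Mixtures:*** The walker in Theorem 4(b) commits to one mixture. Whether changing it over time saves the factor $\log n$ is open.

## 5 Conclusion

With steps of size at most $2/\beta$ and convex aggregation, the high-accuracy cost of $\mathbb X$L on any network is fixed, up to constants, by one cut program. Memory and route design attain this cost. Improving its order in the worst case requires an operation outside the model, such as a long step or a subtraction of gradients.

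## Appendix A: Proof of Proposition 1

**(i)** Unit capacities on a spanning tree give the upper bound.

For the first lower bound, let $d_u$ be the total capacity incident to $u$. Then $\lambda_c(u,v)\le d_u$ and $\sum_ec_e=\frac12\sum_ud_u$. The objective in (1) is therefore at least

$$
\tfrac12\Big(\sum_ud_u\Big)\sum_u\frac{w_u(1-w_u)}{d_u},
$$

and the Cauchy–Schwarz inequality gives the claim.

For the second, the balls around $u$ define $\operatorname{dist}(u,v)$ edge-disjoint cuts separating $u$ from $v$. Hence $\operatorname{dist}(u,v)\,\lambda_c(u,v)\le\sum_ec_e$.

**(ii)** For each $u\ge2$, put capacity $\sqrt{p_u}$ on one edge to a neighbor of smaller index. These edges form a tree of total capacity $\sigma$, and $\lambda_c(u,v)\ge\sqrt{p_u}$ whenever $v<u$. The second sum in (1) is thus at most $2\sigma$. The lower bound follows from (i), because $p_u\le1/2$ for $u\ge2$. ∎

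## Appendix B: Gated Losses

### B.1 The family of instances

Take vectors $z_u\in\mathbb R^M$ with $\sum_up_uz_u=0$, a scale $g>0$, and a $4$-smooth function $F(t,y)$ on $\mathbb R\times\mathbb R^M$. In the coordinates $(t,y)=\beta\omega/(4g)$, set

$$
\mathfrak L_u(\omega)=\frac{4g^2}{\beta}\Big[F(t,y)-\frac{\langle z_u,y\rangle}{g}\Big].\tag{2}
$$

These losses are $\beta$-smooth, with $\nabla\mathfrak L=g\nabla F$ and $\nabla\mathfrak L_u-\nabla\mathfrak L=(0,-z_u)$.

Write $\nu=-\partial_tF$. A local step at $v$, with $\bar\eta=\eta\beta/4\in[0,\frac12]$, reads

$$
t'=t+\bar\eta\,\nu(t,y),\qquad y'=y-\bar\eta\,\nabla_yF(t,y)+\bar\eta\,z_v/g.\tag{3}
$$

We call $F$ *gated*, with positions $s_0<\dots<s_J$, widths $\ell_1,\dots,\ell_J>0$ and radius $\rho$, if the following hold.

- **(G1)** For $t\le s_J$, we have $\nabla_yF(t,y)=\alpha(t,y)\,y$ with $\alpha(t,y)\in[1,2]$.
- **(G2)** For $1\le j\le J$ and $t\le s_j$, we have $\nu(t,y)\le s_j-t$ whenever $s_j-t\ge\ell_j$ or $\|y\|>\rho$.
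- **(G3)** For $0\le i<j\le J$, we have $s_j-s_i\ge2\ell_j(j-i)$.

The initial model is $(s_0,0)$.

### B.2 What a run must do to pass the gates

We will divide the jumps of a run into consecutive batches $B_1,B_2,\dots$, each viewed as a possibly empty multiset of undirected edges. Let $B_0$ be a fixed spanning tree, which is used only in the analysis.

Define the *age* $a_j(u,v)$ as the least $a\in\{0,\dots,j\}$ such that $u$ and $v$ are connected in $B_{j-a}\cup\dots\cup B_j$. Then $a_0\equiv0$ and $a_j(v,v)=0$. For every probability vector $w$ and every node $v$, concatenating paths gives

$$
\sum_{u,u'}w_uw_{u'}\,a_j(u,u')\le2\sum_uw_u\,a_j(u,v).\tag{4}
$$

**Lemma 1 (Gate Lemma).** *Let $F$ be gated, and suppose that the output of a run on (2) has $t>s_J$. Then an initial segment of its jumps can be divided into batches $B_1,\dots,B_J$ such that, for each $j\in\{1,\dots,J\}$, some node $v_j$ and some $w^j\in\mathcal W(2\rho g)$ satisfy*

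$$
\sum_uw^j_u\,a_j(u,v_j)<1.\tag{5}
$$

*Jumps with no local step between them are never placed in different batches.*

*Proof.* **Forming the batches.** Follow the run, starting with $j=1$ and $B_1$ empty. Append each jump to the current batch $B_j$.

Immediately before each local step, test whether (5) holds for some node and some vector in $\mathcal W(2\rho g)$. If it does, close $B_j$, open an empty $B_{j+1}$, and test again. If $B_J$ is ever closed, the lemma follows.

Suppose instead that $j\le J$ throughout. Then at every local step,

$$
\sum_uw_u\,a_j(u,v)\ge1\qquad\text{for all }v\text{ and all }w\in\mathcal W(2\rho g).\tag{6}
$$

We show that every model has $t\le s_J$. The output, being a convex combination, then has $t\le s_J$ too, which is a contradiction.

**The invariant.** Write $b(u,v)=j-a_j(u,v)$. We attach to each stored model $(t,y)$ a vector $h\in\mathbb R_{\ge0}^{\mathcal U}$, with $|h|=\sum_uh_u$. For a model held at $v$, we maintain

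$$
gy=\sum_uh_uz_u,\qquad\tfrac12\le|h|\le1,\qquad t\le(1-|h|)\,s_j+\sum_uh_u\,s_{b(u,v)}.\tag{7}
$$

The last condition implies $t\le s_j$. The initial models satisfy (7) with $h=p$. Four kinds of event must be checked.

*Opening a batch.* The index $j$ increases and no $b(u,v)$ decreases, so (7) is preserved.

*Jump from $v'$ to $v$.* Again no value of $b$ decreases. Afterwards $b(\cdot,v)=b(\cdot,v')$, so the transferred models satisfy (7) at $v$ with the same vectors $h$.

*Aggregation.* At a fixed node, the conditions (7) are affine in $(t,y,h)$. Average the vectors $h$ with the same weights as the models.

*Local step at $v$.* Put $h'=(1-\bar\eta\alpha)h+\bar\eta\,e_v$, where $e_v$ is a coordinate vector. Since $\bar\eta\alpha\le1$, we have $h'\ge0$. By (3) and (G1), $gy'=\sum_uh'_uz_u$. Moreover, $|h'|$ is a convex combination of $|h|$ and $1/\alpha$, so it lies in $[\frac12,1]$.

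For the last condition in (7), define the lag

$$
\Lambda=\sum_uh_u\big(s_j-s_{b(u,v)}\big)\ge0.
$$

That condition says exactly that $\Lambda\le s_j-t$. If $\|y\|\le\rho$, then $h/|h|\in\mathcal W(2\rho g)$, and (G3) and (6) give

$$
s_j-t\ge\Lambda\ge2\ell_j\sum_uh_u\,a_j(u,v)\ge2\ell_j|h|\ge\ell_j.
$$

Thus (G2) applies whether or not $\|y\|\le\rho$, and $\nu(t,y)\le s_j-t$. Since $b(v,v)=j$, the new lag is $\Lambda'=(1-\bar\eta\alpha)\Lambda\le(1-\bar\eta)(s_j-t)$. Therefore

$$
t'+\Lambda'\le t+\bar\eta(s_j-t)+(1-\bar\eta)(s_j-t)=s_j.\qquad∎
$$

### B.3 From ages to cuts

**Lemma 2.** *In Lemma 1, suppose that every $w\in\mathcal W(2\rho g)$ satisfies $w\ge p/2$ coordinatewise. Let $c_e$ count the occurrences of $e$ in $B_0,\dots,B_J$. Then*

$$
\sum_{u\ne u'}\frac{p_up_{u'}}{\lambda_c(u,u')}\le\frac9{J+1},\tag{8}
$$

*and the run makes at least $(J+1)\Phi/9-n$ jumps.*

*Proof.* By (4) and (5), $\sum_{u,u'}p_up_{u'}a_j(u,u')\le4$ for $j=0,\dots,J$.

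Fix $u\ne u'$ and a minimum cut between them, of capacity $\lambda$. At most $\lambda$ batches contain an edge of this cut, and $B_0$ is one of them. Split $\{0,\dots,J\}$ into at most $\lambda$ intervals, starting a new interval at each such batch.

On an interval of length $L$, the successive ages $a_j(u,u')$ are at least $0,1,\dots,L-1$. The sum of $a_j(u,u')+\frac12$ over that interval is therefore at least $L^2/2$. By Cauchy–Schwarz,

$$
\sum_{j=0}^J\Big(a_j(u,u')+\tfrac12\Big)\ge\frac{(J+1)^2}{2\lambda_c(u,u')}.
$$

Multiply by $p_up_{u'}$ and sum over $u\ne u'$. The left side totals at most $\frac92(J+1)$, which proves (8).

A run with $K$ jumps has $\sum_ec_e\le K+n-1$. Hence (1) gives $\Phi\le9(K+n-1)/(J+1)$. ∎

### B.4 A nonconvex gated function

**Lemma 3.** *Let $J=\lfloor\mathsf N/500\rfloor\ge1$ and $g=6\varepsilon$. There is a gated $F$, with this $J$ and with $\rho=3$, for which the losses (2) have the following properties. The global initial gap is at most $\Delta/2$. The gap of $\mathfrak L_u$ is at most $\Delta/2+2\|z_u\|^2/\beta$. The output of every $\varepsilon$-successful run has $t>s_J$.*

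*Proof.* Let $s_j=2\pi j$, $\ell_j=1$ and $\psi(y)=1-e^{-\|y\|^2/2}$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{0,\ (t-s_J)_+-\frac14\}$. Set

$$
F(t,y)=\varphi(t)+\tfrac12\|y\|^2+\frac{1+\sin t}{2}\,\psi(y).
$$

*Smoothness.* The first two terms together are $1$-smooth. The Hessian of the third has diagonal blocks of norm at most $1$ and an off-diagonal block of norm at most $\frac12$. Hence $F$ is $4$-smooth.

*Gates.* For $t\le s_J$,

$$
\alpha=1+\frac{1+\sin t}{2}\,e^{-\|y\|^2/2}\in[1,2],\qquad\nu=\tfrac14-\tfrac12\psi(y)\cos t\le\tfrac34.
$$

This gives (G1), and also (G2) when $s_j-t\ge1$. If $0\le s_j-t<1$ and $\|y\|>3$, then $\cos t>0.54$ and $\psi(y)>0.98$, so $\nu<0$. Condition (G3) holds because $2\pi\ge2$.

*Gradient.* Let $t\le s_J$. If $\|y\|\ge\frac15$, then $\|\nabla_yF\|\ge\frac15$. Otherwise $\psi(y)\le\frac1{50}$ and $\nu>\frac15$. In both cases $\|\nabla\mathfrak L\|\ge g/5>\varepsilon$.

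*Gaps.* We have $F(0,0)=0$ and $F\ge-\frac{\pi J}2-\frac1{32}+\frac12\|y\|^2$. The global gap is therefore at most

$$
\frac{144\varepsilon^2}{\beta}\Big(\frac{\pi J}2+\frac1{32}\Big)\le\frac{231J\varepsilon^2}{\beta}\le\frac\Delta2.
$$

The local bound follows from $\frac12\|y\|^2-\langle z_u,y\rangle/g\ge-\|z_u\|^2/(2g^2)$. ∎

For this function, $2\rho g=36\varepsilon$ and $J+1\ge\mathsf N/500$. If $\mathsf N<500$, the lower bounds in Theorem 1(a), Corollary 1 and Theorem 4(a) are negative, using Proposition 1(i). We may therefore assume $J\ge1$ when proving them.

## Appendix C: Proofs of Theorem 1 and Corollary 1

### C.1 Lower bound

Use Lemma 3 with

$$
z_u=\frac{\mathfrak X}{\sqrt2}\,(e_u-p)\in\mathbb R^n.\tag{9}
$$

Then $\|z_u\|\le\mathfrak X$, so Assumptions 1–3 hold. Since $\sum_uw_uz_u=\mathfrak X(w-p)/\sqrt2$, every $w\in\mathcal W(36\varepsilon)$ satisfies

$$
\|w-p\|\le51\varepsilon/\mathfrak X.\tag{10}
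$$

The right side is at most $p_{\min}/2$, so $w\ge p/2$. Lemmas 1 and 2 now give Theorem 1(a).

For Corollary 1, the cut around $u$ gives $\lambda_c(u,u')\le Cp_uK+n\le p_u(CK+n/p_{\min})$. Substituting this into (8) yields

$$
\frac{n-1}{CK+n/p_{\min}}\le\frac{4500}{\mathsf N}.\qquad∎
$$

### C.2 Turning capacities into routes

We use the following theorem of Bang-Jensen, Frank and Jackson [18].

> Let a directed multigraph have a root $o$, and let every other node have in-degree at least its out-degree. For every integer $k\ge1$, there are $k$ arc-disjoint arborescences rooted at $o$ such that each $u\ne o$ belongs to at least $\min\{k,\lambda(o,u)\}$ of them. Here $\lambda(o,u)$ is the maximum number of arc-disjoint paths from $o$ to $u$. The arborescences need not be spanning, and may consist of $o$ alone.

**Lemma 4.** *Let $w$ be a probability vector that is not a point mass. There are a node $o$ and a random subtree $T\ni o$ with the following properties. Write $|T|$ for its number of edges, $q_u=\Pr(u\in T)$ and $Q=\sum_uw_u/q_u$. Then every $q_u$ is positive, and*

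$$
Q\,\mathbb E|T|\le12\,\Phi(\mathcal G,w),\qquad\mathbb E|T|\le4n\min_uq_u.
$$

*Proof.* By Proposition 1(i), $\Phi(\mathcal G,w)>0$. Choose rational capacities whose objective in (1) is at most $\frac32\Phi(\mathcal G,w)$. Double their total by adding equal amounts on the edges of a spanning tree, and rescale to integers.

Let $C_0$ and $S$ be the two factors in (1) for the resulting $c$. Then $C_0S\le3\Phi(\mathcal G,w)$, and $\lambda_c(u,v)\ge C_0/(2n)$ for all $u\ne v$. Averaging over $o\sim w$ shows that some node $o$ satisfies $\sum_{u\ne o}w_u/\lambda_c(o,u)\le S$.

Replace each edge $e$ by $c_e$ arcs in each direction. Apply the theorem with an integer $k\ge\max\{C_0,1/S\}$, and let $T$ be a uniformly random one of the $k$ arborescences. Arc-disjointness gives $\mathbb E|T|\le2C_0/k$. By Menger's theorem, $q_u\ge\lambda_c(o,u)/k$ for $u\ne o$, while $q_o=1$. Hence $Q\le1+kS\le2kS$ and $\min_uq_u\ge C_0/(2nk)$. Both claims follow. ∎

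### C.3 The walker

We describe the walker for a general weight vector $w$, and write $\mathfrak L_w=\sum_uw_u\mathfrak L_u$. Theorem 1(b) is the case $w=p$.

For each node $u$, the walker stores $\xi_u=\omega_u-\nabla\mathfrak L_u(\omega_u)/(2\beta)$, where $\omega_u$ is the model most recently trained at $u$. Its current model is $\omega=\sum_uw_u\xi_u$.

It first tours a spanning tree from $o$ and sets every $\omega_u=\omega^{(0)}$, using $2(n-1)$ jumps. In each later round it does the following.

1. Draw an independent tree $T$ from Lemma 4.
2. Tour $T$ in $2|T|$ jumps, recomputing $\xi_u$ with $\omega_u=\omega$ at every $u\in T$.
3. Back at $o$, recompute $\omega$.

All of these are operations of Definition 1.

For the analysis, define the surrogates

$$
\mathfrak M_u(x)=\mathfrak L_u(\omega_u)+\langle\nabla\mathfrak L_u(\omega_u),x-\omega_u\rangle+\beta\|x-\omega_u\|^2.
$$

Since $\nabla\mathfrak M_u(x)=2\beta(x-\xi_u)$, the model $\omega$ minimizes $\sum_uw_u\mathfrak M_u$. Let $V$ be the minimum value, and put $E_u=\mathfrak M_u(\omega)-\mathfrak L_u(\omega)$. Smoothness gives

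$$
E_u\ge\tfrac\beta2\|\omega-\omega_u\|^2,\qquad\|\nabla\mathfrak L_u(\omega)-\nabla\mathfrak M_u(\omega)\|\le3\beta\|\omega-\omega_u\|.
$$

In particular, $V\ge\mathfrak L_w(\omega)$ always holds. Initially, $V\le\mathfrak L_w(\omega^{(0)})$.

Let $V^+$ be the value after the next round. Evaluating the new surrogates at the old $\omega$ gives $V^+\le V-\sum_{u\in T}w_uE_u$. Conditionally on the past, therefore,

$$
V-\mathbb EV^+\ge D:=\sum_uw_uq_uE_u.\tag{11}
$$

Using $\sum_uw_u\nabla\mathfrak M_u(\omega)=0$ and Cauchy–Schwarz, we also have

$$
\|\nabla\mathfrak L_w(\omega)\|^2\le9\beta^2\Big(\sum_uw_u\|\omega-\omega_u\|\Big)^2\le9\beta^2Q\sum_uw_uq_u\|\omega-\omega_u\|^2\le18\beta QD.\tag{12}
$$

Suppose that $\mathfrak L_w$ has initial gap at most $\Delta$. Run $I=\lfloor18Q\mathsf N\rfloor$ rounds, and output a uniformly random one of the $I+1$ current models. Summing (11) and using (12) gives

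$$
\mathbb E\|\nabla\mathfrak L_w(\widehat\omega)\|^2\le\frac{18\beta Q\Delta}{I+1}\le\varepsilon^2.
$$

By Lemma 4, the expected number of jumps is

$$
2(n-1)+2I\,\mathbb E|T|\le2(n-1)+432\,\Phi(\mathcal G,w)\,\mathsf N.\qquad∎
$$

## Appendix D: Proof of Theorem 2

**(a)** Put $\theta=2/\sqrt\kappa$, so that $\theta^2\le\frac12$. Let $\mathcal C$ be the convex cone $\{(t,y):\|y\|\le-\theta t\}$, and define

$$
F(t,y)=\tfrac{\theta^2}2t^2+\tfrac12\|y\|^2+\tfrac12\operatorname{dist}\big((t,y),\mathcal C\big)^2.
$$

This function is $2$-smooth and $\theta^2$-strongly convex, with minimum $0$ at the origin. The losses (2) are thus $(\beta/\kappa)$-strongly convex.

For $\tau=-t>0$, the distance equals $(\|y\|-\theta\tau)_+/\sqrt{1+\theta^2}$. Consequently,

$$
\alpha=1+\frac{(1-\theta\tau/\|y\|)_+}{1+\theta^2}\in[1,2],\qquad\nu=\theta^2\tau-\frac{\theta\,(\|y\|-\theta\tau)_+}{1+\theta^2},
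$$

with $\alpha=1$ at $y=0$. Choose

$$
\tau_j=(1+4\theta^2)^{-j},\qquad s_j=-\tau_j,\qquad\ell_j=2\theta^2\tau_j,\qquad\rho=6\theta.
$$

Then (G1) holds, and Bernoulli's inequality gives (G3). For (G2), let $\tau\ge\tau_j$ and consider two cases.

- If $\tau-\tau_j\ge\ell_j$, then $\nu\le\theta^2\tau_j+\theta^2(\tau-\tau_j)\le\tau-\tau_j$.
- If $\tau-\tau_j<\ell_j$ and $\|y\|>\rho$, then $\tau\le2$ and $\|y\|\ge3\theta\tau$, so $\nu\le0$.

Use the vectors (9), and choose $g$ so that the initial gap $2g^2\theta^2/\beta$ equals $\Delta_0$. Every $w\in\mathcal W(2\rho g)$ then satisfies

$$
\|w-p\|\le12\sqrt{\beta\Delta_0}/\mathfrak X\le p_{\min}/2.
$$

Let $J=\lfloor\frac\kappa{32}\ln\frac{\Delta_0}\delta\rfloor$. If $J=0$, the claimed bound is negative. Otherwise, any model with $t\le s_J$ has excess loss at least $\Delta_0\tau_J^2>\Delta_0e^{-32J/\kappa}\ge\delta$. The output must therefore have $t>s_J$, and Lemmas 1 and 2 give the claim.

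**(b)** Use the walker of Appendix C.3 with $w=p$, and output its last model. Let $\mathfrak L^\star=\min\mathfrak L$. Strong convexity and (12) give $\mathfrak L(\omega)-\mathfrak L^\star\le9\kappa QD$. Hence

$$
V-\mathfrak L^\star=\mathfrak L(\omega)-\mathfrak L^\star+\sum_up_uE_u\le HD,\qquad H=9\kappa Q+\frac1{\min_uq_u}.
$$

By (11), each round multiplies $\mathbb E[V-\mathfrak L^\star]$ by at most $1-1/H$. Thus $\lceil H\ln(\Delta/\delta)\rceil$ rounds suffice. Lemma 4 gives $H\,\mathbb E|T|\le108\,\Phi\kappa+4n$, which proves the bound. ∎

## Appendix E: Proof of Theorem 3

**(a)** Use Lemma 3 with the vectors (9), and note that $J\ge4$. By (10), each vector $w^j$ from Lemma 1 satisfies $\|w^j-p\|\le r$, where $r=51\varepsilon/\mathfrak X\le\frac14$.

For $4\le j\le J$, let $S_j=\{u:a_j(u,v_j)\le3\}$. This set is a connected component of $B_{j-3}\cup\dots\cup B_j$. By (5), Markov's inequality and Cauchy–Schwarz,

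$$
\tfrac34<\sum_{u\in S_j}w^j_u\le\frac{|S_j|}n+r\sqrt{|S_j|}.
$$

It follows that $|S_j|\ge2$ and $|S_j|\ge\min\{n/2,\ 1/(16r^2)\}$. These four batches therefore contain at least $|S_j|-1\ge|S_j|/2=\Omega(m)$ jumps.

Taking $j=4,8,\dots$ gives $\lfloor J/4\rfloor=\Omega(\mathsf N)$ disjoint groups of batches, and hence $\Omega(m\mathsf N)$ jumps. Each group contains a jump, and by Lemma 1 no episode is split between batches. There are thus $\Omega(\mathsf N)$ episodes. There are also $\Omega(m\mathsf N/R)$ episodes, since each contains at most $R$ jumps.

**(b)** We implement mini-batch SGD. In each round, select all nodes if $m=n$, and otherwise draw $m$ nodes independently and uniformly. Divide them evenly among $\min\{R,m\}$ walkers.

Each walker holds the common starting model $\omega$, a working copy and a running average. At each assigned node, it takes one step of size $1/(2\beta)$ from $\omega$ and adds the result to its running average. The walkers then meet and form the mean $\omega^+$ of all $m$ results. A round takes $O(m)$ jumps and $O(1+m/R)$ episodes.

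The mean gradient is unbiased, with variance at most $\varepsilon^2$. Smoothness gives

$$
\mathbb E\,\mathfrak L(\omega^+)\le\mathfrak L(\omega)-\frac3{8\beta}\|\nabla\mathfrak L(\omega)\|^2+\frac{\varepsilon^2}{8\beta}.
$$

Sum this over $\lceil4\mathsf N\rceil$ rounds. The starting model of a uniformly random round then has expected squared gradient norm at most $\frac23\varepsilon^2+\frac13\varepsilon^2$. Choosing that round in advance avoids any extra storage. ∎

## Appendix F: Proof of Theorem 4

**(a)** Apply Lemma 3 with the given vectors $z_u$. The resulting losses satisfy Assumptions 1 and 4. Take an $\varepsilon$-successful run with $K$ jumps, and its batches from Lemma 1. Put

$$
\bar m=\frac{K+n-1}{J+1},\qquad Y_j=\sum_{i=0}^j\big(|B_i|-\bar m\big),\qquad Y_{-1}=0.
$$

Choose $j\in\{0,\dots,J\}$ minimizing $Y_j$. Since $Y_J\le0$, we have $Y_j\le Y_i$ for all $-1\le i<j$. Equivalently,

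$$
|B_{j-a}|+\dots+|B_j|\le(a+1)\,\bar m\qquad(0\le a\le j).\tag{13}
$$

Let $w=w^j$ if $j\ge1$, and $w=p$ if $j=0$. In both cases $w\in\mathcal W(36\varepsilon)$. By (4) and (5), or by $a_0\equiv0$, we have $\sum_{u,u'}w_uw_{u'}a_j(u,u')\le2$.

List the edges of $B_j,B_{j-1},\dots,B_0$ in this order. Give the $i$th entry capacity $1/i$ for $i\le n$, adding capacities when an edge repeats. Add a further $1/n$ on every edge of $B_0$. The total capacity is at most $2+\ln n$.

If the first $i$ entries connect two distinct nodes $u$ and $u'$, then $\lambda_c(u,u')\ge1/\min\{i,n\}$. By (13), $1/\lambda_c(u,u')\le(a_j(u,u')+1)\,\bar m$. Therefore

$$
\Phi_{36\varepsilon}\le\Phi(\mathcal G,w)\le3(2+\ln n)\,\bar m.
$$

Rearranging and using $J+1\ge\mathsf N/500$ proves (a).

**(b)** Take $w\in\mathcal W(\varepsilon/2)$ with $\Phi(\mathcal G,w)\le\Phi_{\varepsilon/2}+1/\mathsf N$. By Assumption 4, $\mathfrak L_w$ has initial gap at most $\Delta$, and $\|\nabla\mathfrak L_w-\nabla\mathfrak L\|\le\varepsilon/2$ everywhere.

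If $w$ is a point mass, run gradient descent at that node until $\|\nabla\mathfrak L_w\|\le\varepsilon/2$, which needs no jumps. Otherwise, run the walker of Appendix C.3 with weights $w$ and target $\varepsilon/2$. In both cases $\mathbb E\|\nabla\mathfrak L(\widehat\omega)\|^2\le\varepsilon^2$, at an expected cost of $O(n+\Phi_{\varepsilon/2}\,\mathsf N)$ jumps. ∎
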